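\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\C}{\mathcal C}
\newcommand{\dd}{\mathrm d}
\newcommand{\tP}{\widetilde P}
\newcommand{\tS}{\widetilde\Sigma}
\newcommand{\tm}{\tilde\mu}
\newcommand{\tp}{\tilde\pi}
\DeclareMathOperator{\rank}{rank}

\title{Parameter Counting Decides the Generic Identifiability of Mixtures of Multidimensional Item Response Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model for $M$ binary items cannot be identifiable if it has more than $2^M-1$ free parameters. For latent variable models this condition is usually only necessary: the Fisher information matrix may lose rank for other reasons, and distant parameter values may give the same distribution. We prove that neither phenomenon occurs generically in finite mixtures of multidimensional two-parameter logistic models with normal abilities. With $G$ latent classes and $1\leq i\leq M$ ability dimensions, almost every parameter value is globally identifiable, up to rotations and class labels, if and only if $G(i+1)(2M-i+2)<2^{M+1}$. There are no exceptional triples $(M,G,i)$. In this whole range, identifiability persists when the ability dimension is over-specified, and we determine the exact learning coefficient. We also find the generic rank of the Fisher information matrix on both sides of the threshold. The proofs rest on the algebraic independence of all derivatives of the logistic-normal integrals.
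\end{abstract}

\section{Introduction}
Item response theory (IRT) attributes the dependence among responses to test items to unobserved abilities \citep{Reckase2009}. When respondents belong to unobserved groups, such as users of different solution strategies, each group is given its own item parameters. The resulting mixtures are used to detect differential item functioning and to cluster binary data \citep{Rost1990,GolliniMurphy2014}.

We consider mixtures of multidimensional two-parameter logistic (2PL) models, also called mixtures of latent trait analyzers. A respondent belongs to class $g\in\{1,\ldots,G\}$ with probability $\pi_g$ and has ability $\theta\sim N(0,I_i)$. Given the class and the ability, the responses $X_1,\ldots,X_M\in\{-1,1\}$ are independent, with
\[
P(X_\ell=1\mid g,\theta)=\sigma(a_{g\ell}^\top\theta-b_{g\ell}),\qquad \sigma(u)=\frac1{1+e^{-u}}.
\]
The case $G=1$ is the ordinary multidimensional 2PL model.

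Only the marginal distribution of the responses can be observed. It is unchanged if the classes are relabeled or the abilities within a class are rotated. Interpreting a fitted model presupposes that there is no other ambiguity. Selecting the ability dimension requires more, because we must also know which parameter values reproduce the true distribution when $i$ exceeds the rank of the true loading matrices. This paper shows that, outside a null set of item parameters, both questions are answered by comparing the number of parameters with the number of response patterns.

\subsection{Previous Research on Identifiability and Singularity}
For one class and one ability, \citet{SanMartin2013} proved identifiability from three items with positive discriminations. \citet{Fang2021} characterized the identifiability of probit bifactor models. A one-class probit model depends only on $M$ thresholds and $M(M-1)/2$ tetrachoric correlations, so its analysis reduces to linear factor analysis. The logistic model has no such reduction. If the ability distribution is unrestricted, identifiability fails almost everywhere for every finite $M$ \citep{CuiXu2026}.

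For mixtures without abilities, that is, latent class models, \citet{Allman2009} proved generic identifiability when $M\geq2\lceil\log_2G\rceil+1$. Even there the parameter count is not sufficient: three classes on four binary items have 14 parameters and are not identifiable \citep{Goodman1974}. The tensor methods of that literature use independence of the responses within a class, which is lost when abilities are present. For the present model, \citet[Section 3.5]{GolliniMurphy2014} give the parameter count as a necessary condition and point to the rank of the observed information matrix as a check.

\citet{Chen2020} showed that the information matrix degenerates when a two-factor model is fitted to one-factor data. For $G=1$, \citet{Suzuki2026a} decomposed its entire kernel, and \citet{Suzuki2026b} deduced an upper bound on the learning coefficient for use in singular BIC \citep{DrtonPlummer2017}. Exact generic learning coefficients are known for Gaussian factor analysis \citep{Drton2025}. Section 2.2 describes what the analysis of the kernel leaves open.

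Our proofs borrow three ideas from transcendence theory: the use of gaps between exponents to exclude differential equations \citep{Ostrowski1920}, the construction of derivations from a regular system of equations \citep{Wilkie1996}, and the differentiation of linear relations among differential forms \citep{Ax1971}.

\subsection{Contributions}
After rotations are removed, one class has $d_i=Mi+M-i(i-1)/2$ item parameters, and the mixture has $G(d_i+1)-1$ parameters. This number is smaller than $2^M-1$ exactly when
\begin{equation}\label{eq:count}
G(d_i+1)<2^M,\qquad\text{that is,}\qquad G(i+1)(2M-i+2)<2^{M+1}.
\end{equation}
We obtain two results.

First, \eqref{eq:count} is necessary and sufficient for generic global identifiability (Theorem~\ref{thm:global} and Corollary~\ref{cor:iff}). The sufficiency holds whatever the ranks $j_1,\ldots,j_G\geq1$ of the true loading matrices are. The directions of the discrimination vectors may be fixed arbitrarily, provided that no two in a class are orthogonal. Only their lengths and the difficulties need to be generic.

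Second, we determine the singularity at such true values. The generic dimension of the degeneracy not caused by rotations or unused abilities is
\[
\kappa_*=\max\Bigl\{0,\ \sum_{g=1}^G(d_{j_g}+1)-2^M\Bigr\}
\]
(Theorem~\ref{thm:rank}). Under \eqref{eq:count} and $j_g\leq i$, the generic global learning coefficient is
\[
\lambda=\frac{G-1}2+\sum_{g=1}^G\frac{M(i+2)+j_g(M-i+1)}4,
\]
with multiplicity one (Theorem~\ref{thm:lambda}).

Section 2 introduces the model and two lemmas. Section 3 proves global identifiability, and Section 4 calculates $\kappa_*$ and $\lambda$. Section 5 concludes.

\section{Preliminaries}
We first fix the notation and state the two lemmas used in all the main results. We then explain why the information matrix alone does not settle the problem.

\subsection{The Mixture Model and Its Marginal Moments}
Let $G\geq1$, $1\leq i\leq M$, and $[M]=\{1,\ldots,M\}$. The candidate model $\mathcal M_{G,i}$ is
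\[
p(x\mid w)=\sum_{g=1}^G\pi_g\,\E_\theta\prod_{\ell=1}^M\sigma\{x_\ell(a_{g\ell}^\top\theta-b_{g\ell})\},\qquad w=(\pi_g,A_g,b_g)_{g=1}^G,
\]
where $\pi_g\geq0$, $\sum_g\pi_g=1$, and $A_g\in\R^{M\times i}$ has rows $a_{g\ell}^\top$. The distribution depends on $w$ only through
\[
\psi(w):=(\pi_g,\mu_g,\Sigma_g)_{g=1}^G,\qquad \mu_g:=-b_g,\quad\Sigma_g:=A_gA_g^\top,
\]
and $\Sigma_g$ determines $A_g$ up to an orthogonal transformation. We call $w$ \emph{globally identifiable} if $p(\cdot\mid\tilde w)=p(\cdot\mid w)$ implies $\psi(\tilde w)=\psi(w)$ after relabeling the classes. Note that
\[
d_i=\sum_{m=1}^M\{1+\min(m,i)\}\geq2M,
\]
so \eqref{eq:count} implies $M\geq3$.

We specify the true distribution as follows. Fix positive weights $\pi_g$ with sum one. For each $g$, fix unit vectors $u_{g1},\ldots,u_{gM}$ that span $\R^{j_g}$ and satisfy
\begin{equation}\label{eq:nonorth}
u_{g\ell}^\top u_{gr}\ne0,\qquad \ell,r\in[M].
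\end{equation}
The true loading matrix $B_g$ has rows $c_{g\ell}u_{g\ell}^\top$ with $c_{g\ell}>0$, and the true $\Sigma_g$ is $B_gB_g^\top$. We write $t=(c,\mu)\in(0,\infty)^{GM}\times\R^{GM}$ and denote the true distribution by $q$. ``Almost every'' refers to Lebesgue measure. Let $k_0\subset\R$ be the countable field generated by the weights and the coordinates of the $u_{g\ell}$.

For nonempty $T\subseteq[M]$ and $\alpha\in\{0,1,\ldots\}^T$, define
\[
P_{T,\alpha}(\mu,\Sigma):=\E\prod_{\ell\in T}\sigma^{(\alpha_\ell)}(Z_\ell),\qquad Z\sim N(\mu,\Sigma).
\]
We write $P_{g,T,\alpha}:=P_{T,\alpha}(\mu_g,\Sigma_g)$ and omit $\alpha$ when it is zero. The probability that all items in $T$ are answered correctly is $\sum_g\pi_gP_{g,T}$. These $2^M-1$ moments are affine coordinates for the response distribution.

Since $\sigma$ is bounded and holomorphic in a strip around the real axis, $P_{T,\alpha}$ is real analytic in $\mu$. It is a $C^\infty$ function of $(\mu,A)$. Gaussian integration by parts \citep{Price1958} gives
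\begin{equation}\label{eq:price}
\dot P_{T,\alpha}=\sum_{\ell\in T}\dot\mu_\ell P_{T,\alpha+e_\ell}+\frac12\sum_{\ell,r\in T}\dot\Sigma_{\ell r}P_{T,\alpha+e_\ell+e_r},
\end{equation}
where $e_\ell$ is a unit coordinate vector. The dot denotes differentiation along a smooth path in $(\mu,A)$, or along a line segment in $(\mu,\Sigma)$ on which $\Sigma$ is positive semidefinite.

\begin{lemma}\label{lem:indep}
For almost every $t$, the entries of $t$ and all the numbers $P_{g,T,\alpha}$ are algebraically independent over $k_0$.
\end{lemma}
Proof: See Appendix A.

\medskip
The second lemma compares a number of moments with a number of parameters. A clique of a graph is a set of pairwise adjacent vertices. Put
\[
\rho(k,v):=2v+\sum_{m=1}^k\{\min(m,i)-1\},\qquad\text{so that}\quad\rho(M,M)=d_i.
\]

\begin{lemma}\label{lem:clique}
Assume $d_i+1<2^M$. If a graph has $v\leq M$ vertices and its largest clique has size $k<M$, then it has at most $2^M\rho(k,v)/(d_i+1)$ nonempty cliques.
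\end{lemma}
Proof: See Appendix B.

\subsection{The Results of Suzuki and the Remaining Questions}
Suppose that $j_g\leq i$ for all $g$. Let $w_*$ be the true value with $A_g=[B_g,0]$, and let $I_*$ be the Fisher information matrix at $w_*$. Its rank is that of the Jacobian of the moments. Define
\begin{equation}\label{eq:kappa}
\kappa_*:=N_*-\rank I_*,\qquad N_*:=G-1+\sum_{g=1}^Gd_{j_g}.
\end{equation}
For $G=1$, \citet{Suzuki2026a} showed that $\kappa_*$ is the dimension of the part of $\ker I_*$ orthogonal to rotations and unused abilities. He expressed it through the rank of a matrix of logistic-normal integrals and evaluated it when each item measures at most one ability. Two questions remain.

First, a candidate parameter far from $w_*$ may have the same distribution as $w_*$. It might, for instance, use an extra ability direction to imitate part of the difference between two classes. The matrix $I_*$ cannot detect such a parameter, yet that parameter would contribute to the marginal likelihood.

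Second, when $j_g<i$, the unused abilities change the distribution at second order. This change might be canceled by the other parameters, even if $\kappa_*=0$. The next example shows that exact cancellation is possible for every test length.

\begin{example}\label{ex:tilt}
Take two classes $(\mu,\Sigma)$ and $(\mu+\Sigma e_1,\Sigma)$, with weights proportional to $1$ and $\tau:=\exp(\mu_1+\Sigma_{11}/2)$. The mixture law of $Z$ has density $(1+e^{z_1})/(1+\tau)$ with respect to $N(\mu,\Sigma)$. Let $F(z)=\prod_{\ell\geq2}\sigma(x_\ell z_\ell)$. Since $(1+e^{z})\sigma(-z)=1$ and $(1+e^{z})\sigma(z)=e^z$,
\[
p(-1,x_2,\ldots,x_M)=\frac{\E F(Z)}{1+\tau},\qquad p(1,x_2,\ldots,x_M)=\frac{\tau\,\E F(Z+\Sigma e_1)}{1+\tau},
\]
where $Z\sim N(\mu,\Sigma)$. These probabilities do not change if $\Sigma_{11}$ increases by $\varepsilon$ and $\mu_1$ decreases by $\varepsilon/2$. This change needs at most one extra ability direction.\qed
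\end{example}

Some exceptional set is therefore unavoidable. The following sections show that under \eqref{eq:count} it has measure zero.

\section{Global identifiability}
Let $\tilde w$ be a competing parameter of $\mathcal M_{G,i}$. We write $\tp_h,\tm_h,\tS_h$ for its components and put $\tP_{h,T,\alpha}:=P_{T,\alpha}(\tm_h,\tS_h)$. It represents $q$ if and only if
\begin{equation}\label{eq:equal}
\sum_g\pi_gP_{g,T}=\sum_h\tp_h\tP_{h,T},\qquad\emptyset\ne T\subseteq[M].
\end{equation}
The competitor need not be generic and need not depend smoothly on $t$. We first show that \eqref{eq:equal} can nevertheless be differentiated with respect to $t$ in an algebraic sense. We then show that every redundancy among these equations forces part of $\tm$ to be an affine function of part of $\mu$. Condition \eqref{eq:count} supplies enough redundancy to reach all of $\tm$.

Let $\F\subset\R$ be the field generated over $k_0$ by the entries of $t,\tilde w$ and all the numbers $P_{g,T,\alpha},\tP_{h,T,\alpha}$. A derivation of $\F$ is an additive map $\F\to\F$ that satisfies the product rule.

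\begin{lemma}\label{lem:deriv}
For almost every $t$ and every $\tilde w$, the field $\F$ has commuting derivations $\partial_{g\ell},E_{g\ell}$ with the following properties. They vanish on $k_0$, and they act on the entries of $t$ as $\partial/\partial\mu_{g\ell}$ and $c_{g\ell}\,\partial/\partial c_{g\ell}$. Each of them satisfies \eqref{eq:price} for every true class and every competing class.
\end{lemma}

\begin{proof}
Regard $t$ and $y=\tilde w$ as free variables, with no constraint on the weights in $y$. Let $\mathcal A$ be the $k_0$-algebra of smooth functions generated by the coordinates and by the $P_{g,T,\alpha},\tP_{h,T,\alpha}$. It is countable, and it is closed under partial differentiation by \eqref{eq:price}. For $F_1,\ldots,F_m\in\mathcal A$, the common zeros at which the gradients are independent form a smooth manifold. By Sard's theorem, almost every $t$ is a regular value of the projection $(t,y)\mapsto t$ on each of these countably many manifolds.

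Fix such a $t$ and any $y$. Among the members of $\mathcal A$ vanishing at $(t,y)$, choose a maximal family $F=(F_1,\ldots,F_m)$ with independent gradients there. By regularity, we can split $y=(y',y'')$ so that $\Delta:=\det(\partial F/\partial y')\ne0$ at the point. Then $(t,F,y'')$ are local coordinates. The coordinate vector fields for the entries of $t$ in this system commute, and their coefficients in the original coordinates lie in $\mathcal A[1/\Delta]$.

If $f\in\mathcal A$ vanishes at the point, its gradient there is a combination of those of $F_1,\ldots,F_m$. Hence its derivatives along these vector fields also vanish at the point. The vector fields thus preserve the kernel of the evaluation map $\mathcal A[1/\Delta]\to\F$. They induce commuting derivations on its image, and therefore on the fraction field $\F$. The chain rule gives \eqref{eq:price}. Finally, multiply the derivation belonging to $c_{g\ell}$ by $c_{g\ell}$.
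\end{proof}

From now on, $t$ satisfies Lemmas~\ref{lem:indep} and~\ref{lem:deriv}, and $\tilde w$ satisfies \eqref{eq:equal}. Define
\[
\C:=\{f\in\F:\partial_{g\ell}f=0\text{ for all }g,\ell\},\qquad L:=\C(\mu).
\]
Both fields are preserved by all the derivations, and $k_0(c)\subseteq\C$. For nonempty $S,T$, we say that $(h,T)$ is \emph{linked} to $(g,S)$ if $|T|=|S|$ and
\begin{equation}\label{eq:link}
\tS_{h,\ell r}\in\C\quad(\ell,r\in T),\qquad(\tm_{h\ell})_{\ell\in T}=C\,(\mu_{gr})_{r\in S}+\gamma,
\end{equation}
where the invertible matrix $C$ and the vector $\gamma$ have entries in $\C$. The pair $(h,T)$ determines $(g,S)$, because $\{g\}\times S$ indexes the derivations $\partial_{gr}$ that do not annihilate $(\tm_{h\ell})_{\ell\in T}$.

Let $\D$ be the ring of linear differential operators in the symbols $\partial_{g\ell},E_{g\ell}$ with coefficients in $\F$. For a polynomial $f$ over $\F$ and a derivation $\delta$, let $f^\delta$ be obtained by applying $\delta$ to the coefficients. Given $(\mu,\Sigma)$ and $T$, we make $\F[s_\ell:\ell\in T]$ a $\D$-module by
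\begin{equation}\label{eq:module}
\delta\cdot f:=f^\delta+Q^\delta f,\qquad Q:=\sum_{\ell\in T}\mu_\ell s_\ell+\frac12\sum_{\ell,r\in T}\Sigma_{\ell r}s_\ell s_r.
\end{equation}
This is the rule for differentiating $fe^Q$. Denote the module by $V_{g,T}$ for $(\mu_g,\Sigma_g)$ and by $W_{h,T}$ for $(\tm_h,\tS_h)$. In $V_{g,S}$ we have $\partial_{gr}\cdot s^\alpha=s_rs^\alpha$ for $r\in S$, so $V_{g,S}=\D\cdot1$. Moreover,
\begin{equation}\label{eq:heat}
(\partial_{gr}Y_r-E_{gr})\cdot1=0\ \text{ in }V_{g,S},\qquad Y_r:=\sum_{m\in S}\Sigma_{g,rm}\partial_{gm},\quad r\in S.
\end{equation}

\begin{lemma}\label{lem:share}
Let $N$ be a finitely generated submodule of a finite direct sum of modules $W_{h,T}$ with $|T|\leq|S|$. If there is a nonzero homomorphism $N\to V_{g,S}$, then a nonzero submodule of $V_{g,S}$ is isomorphic to a submodule of one of these $W_{h,T}$.
\end{lemma}
Proof: See Appendix C.

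\begin{prop}\label{prop:rigid}
Let $|T|\leq|S|$. If a nonzero submodule of $V_{g,S}$ is isomorphic to a submodule of $W_{h,T}$, then $(h,T)$ is linked to $(g,S)$.
\end{prop}

\begin{proof}
Write $V=V_{g,S}$ and $W=W_{h,T}$, and let $Q$ be the polynomial defining $W$. Choose nonzero $f\in V$ and $\tilde f\in W$ that correspond under the isomorphism.

Give an $\F$-linear combination $Y$ of the derivations weight one if $\deg Q^Y\leq1$, and weight two otherwise. Since $Q$ has no constant term, the weight equals $\deg Q^Y$ unless $Q^Y=0$. Let $\D_m$ be the $\F$-span of the products of total weight at most $m$. An element of $\D_m$ raises degrees in $W$ by at most $m$. The derivations of weight one are those annihilating the quadratic part of $Q$, so they are closed under commutators. Hence $[\D_m,\D_{m'}]\subseteq\D_{m+m'-1}$, and the associated graded ring is a finitely generated commutative $\F$-algebra. We claim the following.
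\begin{quote}
$(*)$ If $A\in\D_a$ annihilates $1\in V$, then $A$ does not raise the degree of every nonzero element of $W$ by exactly $a$.
\end{quote}
Filter $V$ by $\D_m\cdot1$. The graded module of $\D f$ is a submodule of a cyclic module over a Noetherian ring, so it is finitely generated. Thus there is $m_1$ with $\D f\cap(\D_m\cdot1)\subseteq\D_{m+m_1}f$ for all $m$. Write $f=A_0\cdot1$ with $A_0\in\D_{m_0}$. Since $A\cdot1=0$,
\[
A^pf=[A,[A,\ldots,[A,A_0]\ldots]]\cdot1\in\D_{m_0+p(a-1)}\cdot1.
\]
Transferring to $W$ gives $A^p\tilde f\in\D_{m_0+m_1+p(a-1)}\tilde f$. For $p>m_0+m_1$, its degree is less than $\deg\tilde f+pa$. This proves $(*)$.

If $(g',r)\notin\{g\}\times S$, then $\partial_{g'r}$ annihilates $1\in V$, and $(*)$ gives $Q^{\partial_{g'r}}=0$.

Next, let $Y$ be a nonzero combination of the $\partial_{gr}$, $r\in S$. It raises degrees in $V$ by one, so the elements $Y^pf$ are linearly independent. The same then holds for the $Y^p\tilde f$. Their degrees are therefore unbounded, which forces $Q^Y\ne0$. Consequently, the polynomials $\xi_r:=Q^{\partial_{gr}}$, $r\in S$, are linearly independent, and
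\[
\chi_r:=Q^{Y_r}=\sum_{m\in S}\Sigma_{g,rm}\xi_m\ne0.
\]

The operator in \eqref{eq:heat} belongs to $\D_a$ with $a=\deg\xi_r+\deg\chi_r\geq2$. Up to terms of lower degree, it acts on $W$ as multiplication by the degree-$a$ part of $\xi_r\chi_r-Q^{E_{gr}}$. By $(*)$, this part is zero. Since $\deg Q^{E_{gr}}\leq2$, we obtain $a=2$. Thus all $\xi_r$ are linear forms, which shows that $\tS_{h,\ell m}\in\C$ for $\ell,m\in T$. Their independence gives $|T|=|S|$. Furthermore, $\xi_r\chi_r$ is the quadratic part of $Q^{E_{gr}}$, so its coefficients lie in $\C$.

Let $\partial$ be any of the $\partial_{g'\ell}$. Then $\xi_r^\partial\chi_r+\xi_r\chi_r^\partial=0$. If $|S|\geq2$, then $\chi_r$ is not proportional to $\xi_r$ by \eqref{eq:nonorth}, so $\xi_r$ divides $\xi_r^\partial$. If $|S|=1$, this divisibility is automatic. Hence $\xi_r^\partial=z_r\xi_r$ and $\chi_r^\partial=-z_r\chi_r$ with $z_r\in\F$. Comparing the coefficients of $\xi_r$ in the second identity gives $\Sigma_{g,rr}z_r=-\Sigma_{g,rr}z_r$, so $z_r=0$. The invertible matrix $C=(\partial_{gr}\tm_{h\ell})$ therefore has entries in $\C$, and \eqref{eq:link} follows.
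\end{proof}

We now use \eqref{eq:equal}. Let $\Omega=\Omega_{\F/L}$ be the $\F$-vector space of K\"ahler differentials. It is generated by symbols $\dd f$, subject to the sum and product rules and to $\dd f=0$ for $f\in L$. We use two standard facts; see \citet{Ax1971}. In characteristic zero, the differentials of a family span a space whose dimension is the transcendence degree of the family over the base field. Also, derivations preserving the base field act on differentials by $\delta(f\,\dd f')=\delta f\,\dd f'+f\,\dd(\delta f')$. In particular, $\Omega$ is a $\D$-module.

Write the polynomial defining $W_{h,T}$ as $Q=\sum_\beta Q_\beta s^\beta$. Define $\F$-linear maps from $V_{g,T}$ and $W_{h,T}$ to $\Omega$ by
\[
\omega_{g,T}(s^\alpha):=\dd P_{g,T,\alpha},\qquad
\tilde\omega_{h,T}(s^\alpha):=\dd\tP_{h,T,\alpha}-\sum_\beta\tP_{h,T,\alpha+\beta}\,\dd Q_\beta,
\]
and put
\[
\eta_T:=\sum_g\pi_g\,\omega_{g,T}(1)-\sum_h\tp_h\,\tilde\omega_{h,T}(1).
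\]
Applying $\dd$ to \eqref{eq:equal} shows that
\begin{equation}\label{eq:span}
\eta_T\in\operatorname{span}_\F\{\dd\tp_h,\ \dd\tm_{h\ell},\ \dd\tS_{h,\ell r}\}.
\end{equation}

\begin{prop}\label{prop:relation}
Suppose that $\sum_T\lambda_T\eta_T=0$ with $\lambda_T\in\F$ not all zero. Let $S$ have the largest size among the sets with $\lambda_S\ne0$. Then, for every $g$, some $(h,T)$ is linked to $(g,S)$.
\end{prop}

\begin{proof}
We first check that the maps are $\D$-linear. Omitting $h,T$, we can write \eqref{eq:price} as $\delta\tP_\alpha=\sum_\gamma(\delta Q_\gamma)\tP_{\alpha+\gamma}$. When we differentiate $\tilde\omega(s^\alpha)$, the terms containing $\dd(\delta Q_\gamma)$ cancel, and
\[
\delta\,\tilde\omega(s^\alpha)=\sum_\gamma(\delta Q_\gamma)\Bigl\{\dd\tP_{\alpha+\gamma}-\sum_\beta\tP_{\alpha+\gamma+\beta}\,\dd Q_\beta\Bigr\}=\tilde\omega(\delta\cdot s^\alpha).
\]
The same calculation applies to $\omega_{g,T}$, because the true parameters have zero differentials.

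Next, the combined map $\omega:\bigoplus_{g,T}V_{g,T}\to\Omega$ is injective. Indeed, it factors through a $\D$-linear map into $\Omega_{\F/k_0(t)}$, which is injective by Lemma~\ref{lem:indep}. The kernel of $\Omega_{\F/k_0(t)}\to\Omega$ is spanned by the $\dd\gamma$ with $\gamma\in\C$, and $\partial_{g\ell}(\dd\gamma)=0$. Hence the iterated $\partial_{g\ell}$-derivatives of any element of $\ker\omega$ span a finite-dimensional space. No nonzero element of $\bigoplus V_{g,T}$ has this property, since $\partial_{g\ell}$ raises degrees in $V_{g,T}$ for $\ell\in T$.

Let $y=(\lambda_T\pi_g)\in\bigoplus V_{g,T}$ and $\tilde y=(\lambda_T\tp_h)\in\bigoplus W_{h,T}$, where $T$ ranges over the sets with $\lambda_T\ne0$. The hypothesis is $\omega(y)=\tilde\omega(\tilde y)$. Thus $A\tilde y=0$ implies $Ay=0$ for $A\in\D$. Sending $A\tilde y$ to the $(g,S)$ component of $Ay$ defines a nonzero homomorphism $\D\tilde y\to V_{g,S}$. Lemma~\ref{lem:share} and Proposition~\ref{prop:rigid} complete the proof.
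\end{proof}

These propositions lead to the main theorem.

\begin{theorem}[Global identifiability]\label{thm:global}
Assume \eqref{eq:count}. Fix positive weights and directions satisfying \eqref{eq:nonorth}, with arbitrary ranks $j_g$. For almost every $t$, every parameter $\tilde w$ of $\mathcal M_{G,i}$ with $p(\cdot\mid\tilde w)=q$ satisfies, after relabeling its classes,
\[
\tp_g=\pi_g,\qquad\tilde b_g=b_g,\qquad\tilde A_g\tilde A_g^\top=B_gB_g^\top,\qquad g=1,\ldots,G.
\]
In particular, $q$ does not belong to $\mathcal M_{G',i}$ for $G'<G$, and it belongs to $\mathcal M_{G,i}$ only if $i\geq\max_gj_g$.
\end{theorem}

\begin{proof}
Write $d=d_i$. Call a competing class $h$ and a true class $g$ \emph{matched} if $(h,[M])$ is linked to $(g,[M])$. We show that all classes are matched, and then that matched classes are equal.

\emph{Step 1: the parameters remaining in an unmatched class.}
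Let $n_h$ be the number of pairs $(g,S)$ to which some $(h,T)$ is linked. Let $\nu_h$ be the transcendence degree of the entries of $\tm_h,\tS_h$ over $L$. For matched $h$, we have $\nu_h=0$. For unmatched $h$, we claim that
\begin{equation}\label{eq:budget}
\nu_h+1\leq(d+1)(1-2^{-M}n_h).
\end{equation}
Form a graph whose vertices are the items lying in some $T$ for which $(h,T)$ is linked, and join two items if they lie in a common such $T$. By \eqref{eq:link}, $\tm_{h\ell},\tS_{h,\ell\ell}\in L$ for each vertex and $\tS_{h,\ell r}\in L$ for each edge. Also, $n_h$ is at most the number of nonempty cliques. Let $v$ be the number of vertices and $k$ the largest clique size.

Suppose that $k<M$. Order the items so that a largest clique comes first and the other vertices next. Apply the Gram--Schmidt process to the rows of $\tilde A_h$ in this order, skipping dependent rows. In the resulting basis, row $m$ has at most $\min(m,i)$ nonzero coordinates. For $m\leq k$, they are algebraic over $L$. For $k<m\leq v$, the sum of their squares belongs to $L$. Counting also the entries of $\tm_h$, we obtain
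\begin{equation}\label{eq:trdeg}
\nu_h\leq\sum_{k<m\leq v}\{\min(m,i)-1\}+\sum_{m>v}\{\min(m,i)+1\}=d-\rho(k,v).
\end{equation}
Lemma~\ref{lem:clique} now gives \eqref{eq:budget}.

Suppose that $k=M$. Then $\nu_h=0$ and $\tS_h$ has entries in $\C$. Each $\tm_{h\ell}$ is a nonconstant affine function of a single $\mu_g$, and adjacent items have the same $g$. Thus $\tm_h=C\mu_g+\gamma$ with coefficients in $\C$. The matrix $C$ is singular because $h$ is unmatched, so some $e_r$ lies outside its row space. A link to $(g,S)$ puts $e_m$ in the row space for all $m\in S$, and therefore requires $r\notin S$. Hence $n_h\leq2^{M-1}$, and \eqref{eq:budget} holds again.

\emph{Step 2: all classes are matched.}
Suppose that some true class is unmatched. Each competing class is matched to at most one true class, so there are at least as many unmatched true classes as unmatched competing classes. Let $\bar n,\bar\nu$ be the averages of $n_h,\nu_h$ over the latter, with $\bar n=\bar\nu=0$ if there are none. All links of a matched competing class go to the true class matched to it. Hence there is an unmatched true class $g$ for which at most $\bar n$ pairs $(g,S)$ have a link.

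At least $2^M-1-\bar n$ sets $S$ remain, and their forms $\eta_S$ are linearly independent by Proposition~\ref{prop:relation}. On the other hand, $\sum_h\dd\tp_h=0$. By \eqref{eq:span}, \eqref{eq:budget}, and \eqref{eq:count}, these forms lie in a space of dimension at most
\[
G-1+G\bar\nu\leq G(d+1)(1-2^{-M}\bar n)-1<2^M-1-\bar n.
\]
This is a contradiction. After relabeling, therefore, each $\tS_g$ has entries in $\C$, and $\tm_g=C_g\mu_g+\gamma_g$ with coefficients in $\C$ and $C_g$ invertible.

\emph{Step 3: the competing weights belong to $\C$.}
This is clear for $G=1$. Otherwise, put $\tilde\partial_{g\ell}:=\sum_r(C_g^{-1})_{r\ell}\partial_{gr}$. These derivations commute and act on the $\tP_{h,T,\alpha}$ as partial differentiation with respect to $\tm_{g\ell}$. Let $\tP_h=(\tP_{h,T})_{T\subseteq[M]}$, with $\tP_{h,\emptyset}=1$. For $g\ne g'$ and $\ell\ne r$, apply $\tilde\partial_{g\ell}\tilde\partial_{g'r}$ to \eqref{eq:equal} and to $\sum_h\tp_h=1$. This gives
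\begin{equation}\label{eq:mixed}
0=\sum_h(\tilde\partial_{g\ell}\tilde\partial_{g'r}\tp_h)\tP_h+(\tilde\partial_{g'r}\tp_g)\,\tilde\partial_{g\ell}\tP_g+(\tilde\partial_{g\ell}\tp_{g'})\,\tilde\partial_{g'r}\tP_{g'}.
\end{equation}
We show that these $G+2$ vectors are linearly independent. If they were not, all their maximal minors and all iterated $\tilde\partial$-derivatives of those minors would be zero. With the $\tS_h$ held fixed, the minors are real analytic functions of $(\tm_1,\ldots,\tm_G)$, so they would vanish identically.

Choose a third item $m$. The minor of $\tP_g,\tP_{g'},\tilde\partial_{g\ell}\tP_g,\tilde\partial_{g'r}\tP_{g'}$ on the rows $\emptyset,\{\ell\},\{r\},\{m\}$ is a nonzero multiple of $\tP_{g,\{m\}}-\tP_{g',\{m\}}$. We can choose $\tm_g,\tm_{g'}$ to make it nonzero. For each other $h$, the values of $\tP_h$ span $\R^{2^M}$, because their limits include the basis vectors $(\mathbf 1\{T\subseteq U\})_T$, $U\subseteq[M]$. Since $G+2\leq2^M$, we can choose the other $\tm_h$ successively so as to keep independence. Thus some minor does not vanish identically.

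It follows from \eqref{eq:mixed} that $\tilde\partial_{g'r}\tp_g=0$ for all $r$ and $g'\ne g$. Since the weights sum to one, this also holds for $g'=g$. Hence $\tp_g\in\C$.

\emph{Step 4: matched classes are equal.}
Applying $\partial_{gr}$ to \eqref{eq:equal} with $T=\{\ell\}$ gives
\[
\pi_g\mathbf 1\{r=\ell\}P_{g,\{\ell\},1}=\tp_g(C_g)_{\ell r}\tP_{g,\{\ell\},1}.
\]
Since $\sigma'>0$, we have $\tp_g>0$, and $C_g$ is diagonal with positive entries. Let $a=(C_g)_{\ell\ell}$. Further differentiation gives $\pi_gP_{g,\{\ell\},m}=\tp_ga^m\tP_{g,\{\ell\},m}$ for every $m\geq1$. Write $f(x;v)=\E\sigma(Z)$ for $Z\sim N(x,v)$. By analyticity,
\[
\pi_gf(\mu_{g\ell}+x;\Sigma_{g,\ell\ell})-\tp_gf(\tm_{g\ell}+ax;\tS_{g,\ell\ell})
\]
is constant in $x\in\R$. Letting $x\to-\infty$ shows that the constant is zero, and $x\to\infty$ then gives $\tp_g=\pi_g$. The expansion $f(x;v)=e^{x+v/2}-e^{2x+2v}+O(e^{3x})$ as $x\to-\infty$ gives $a=1$, $\tm_{g\ell}=\mu_{g\ell}$, and $\tS_{g,\ell\ell}=\Sigma_{g,\ell\ell}$.

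Finally, differentiate \eqref{eq:equal} with $T=\{\ell,r\}$. We obtain $P_{g,T,\alpha}=\tP_{g,T,\alpha}$ for all $\alpha\ne0$. The analytic function $x\mapsto\E\,\sigma'(Z_\ell+x)\sigma'(Z_r+x)$ is therefore the same for both classes. As $x\to-\infty$, it is asymptotic to $e^{2x}\E e^{Z_\ell+Z_r}$, which gives $\tS_{g,\ell r}=\Sigma_{g,\ell r}$.
\end{proof}

\section{Calculation of $\kappa_*$ and the learning coefficient}
In this section, $1\leq j_g\leq i$ for all $g$. By \eqref{eq:price}, the derivative of the moment indexed by $T$ in a direction $z=(\dot\pi_g,\dot\mu_g,H_g)_g$ of $\psi$, where $\sum_g\dot\pi_g=0$, is
\begin{equation}\label{eq:J}
J_T(z)=\sum_g\Bigl\{\dot\pi_gP_{g,T}+\pi_g\sum_{\ell\in T}\dot\mu_{g\ell}P_{g,T,e_\ell}+\frac{\pi_g}2\sum_{\ell,r\in T}H_{g,\ell r}P_{g,T,e_\ell+e_r}\Bigr\}.
\end{equation}
By Lemma~\ref{lem:indep}, the integrals in these formulas behave as independent indeterminates over $k_0(c)$. Statements proved for fixed directions and almost every $t$ pass to almost every $(\pi_g,B_g,b_g)_g$ by Fubini's theorem, since \eqref{eq:nonorth} holds for almost all directions.

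\begin{theorem}[Formula for $\kappa_*$]\label{thm:rank}
For any $M,G,j_1,\ldots,j_G$ and almost every $(\pi_g,B_g,b_g)_g$,
\[
\rank I_*=\min\{N_*,\,2^M-1\},\qquad\boxed{\kappa_*=\max\{0,\ N_*-(2^M-1)\}}.
\]
\end{theorem}

\begin{proof}
The first-order changes of $\Sigma_g$ at $w_*$ are $H_g=D_gB_g^\top+B_gD_g^\top$ with $D_g\in\R^{M\times j_g}$. Let $\Lambda_T$ be the span of $\dot\pi_g,\dot\mu_{g\ell},H_{g,\ell r}$, for all $g$ and all $\ell,r\in T$, regarded as linear forms in $(\dot\pi,\dot\mu,D)$. The sum of all $\Lambda_T$ has dimension $N_*$.

The theorem of \citet{Rado1942}, in its deficiency form, states that the largest rank of a family containing one vector from each $\Lambda_T$ is the minimum of
\[
\phi(\mathcal T):=\dim\sum_{T\in\mathcal T}\Lambda_T+(2^M-1-|\mathcal T|)
\]
over all families $\mathcal T$ of nonempty sets. The forms $J_T$ attain this rank, because their coefficients on the spanning forms of the $\Lambda_T$ are algebraically independent.

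We may assume that the entries of the $B_g$ are algebraically independent over $\mathbb Q$. Then $\phi$ is invariant under permutations of the items. Since $\phi$ is submodular, the union of its minimizers is a minimizer, and this union is permutation invariant. If it contains a set of size at least two, it covers every pair of items, and $\phi\geq N_*$. Otherwise it is empty or consists of the $M$ singletons, and $\phi\geq2^M-1$. The full family and the empty family give the values $N_*$ and $2^M-1$.
\end{proof}

\begin{cor}[Exact threshold]\label{cor:iff}
Let $G\geq1$ and $1\leq i\leq M$. If
\[
\boxed{G(i+1)(2M-i+2)<2^{M+1}}
\]
then almost every parameter of $\mathcal M_{G,i}$ is globally identifiable. Otherwise, almost every parameter shares its distribution with a continuum of values of $\psi$.
\end{cor}

\begin{proof}
The first assertion is Theorem~\ref{thm:global} with $j_g=i$. For the second, note that $i+1$ and $2M-i+2$ have an odd sum and both exceed one. Their product has an odd factor greater than one, so $G(d_i+1)\ne2^M$. If \eqref{eq:count} fails, we therefore have $G(d_i+1)-1>2^M-1$. The values of $\psi$ with positive weights and $\rank\Sigma_g=i$ form a manifold of dimension $G(d_i+1)-1$. By Theorem~\ref{thm:rank}, the moment map on it is a submersion almost everywhere, with fibers of positive dimension.
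\end{proof}

We turn to the marginal likelihood. Let $K(w)=\sum_xq_x\log\{q_x/p(x\mid w)\}$. Let $\Pi$ be a compactly supported prior with a bounded density that is bounded away from zero near $w_*$. For independent observations $X^{(1)},\ldots,X^{(n)}$ from $q$, put $\mathcal Z_n=\int\prod_ap(X^{(a)}\mid w)\,\Pi(dw)$. We derive the expansion of $\log\mathcal Z_n$ directly, so the analyticity assumptions of \citet{Watanabe2009} are not needed. The symbol $\asymp$ denotes inequalities in both directions up to positive constants.

\begin{theorem}[Learning coefficient]\label{thm:lambda}
Assume \eqref{eq:count} and \eqref{eq:nonorth}, and suppose that any $j_g$ of $u_{g1},\ldots,u_{gM}$ are linearly independent. For almost every $t$,
\begin{equation}\label{eq:KL}
K(w)\asymp\min\|\psi(w)-\psi(w_*)\|^2
\end{equation}
on the support of $\Pi$, where the minimum is over relabelings. Moreover, $\Pi(K\leq\varepsilon)\asymp\varepsilon^\lambda$ as $\varepsilon\to0$, and
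\[
-\log\mathcal Z_n=-\sum_{a=1}^n\log q_{X^{(a)}}+\lambda\log n+O_p(1),
\]
where
\[
\boxed{\lambda=\frac{G-1}2+\sum_{g=1}^G\frac{M(i+2)+j_g(M-i+1)}4}.
\]
\end{theorem}

\begin{proof}
On compact sets the response probabilities are bounded away from zero, so $K(w)\asymp\|p(\cdot\mid w)-q\|^2$. Applying \eqref{eq:price} twice along segments shows that the moments change by $J_T(\psi-\psi(w_*))+O(\|\psi-\psi(w_*)\|^2)$. This gives the upper bound in \eqref{eq:KL}.

Suppose that the lower bound fails. By Theorem~\ref{thm:global} and compactness, it fails along a sequence whose values of $\psi$ converge, after relabeling, to $\psi(w_*)$. A subsequence of the normalized differences converges to some $z=(\dot\pi_g,\dot\mu_g,H_g)_g\ne0$ with $J_T(z)=0$ for all $T$. We bound the transcendence degree $\nu$ of $z$ over $k_0(c)$ in two ways.

Fix a class and an ordering of the items, and omit $g$. The leading $j\times j$ block of $\Sigma$ is invertible. For $m>j$, let $n_m\in\ker\Sigma$ be supported on $\{1,\ldots,j,m\}$ with $m$th entry one. Its entries lie in $k_0(c)$. The Schur complement of the leading block vanishes at $\Sigma$ and has derivative $(n_m^\top Hn_r)_{m,r>j}$. Along the sequence it is positive semidefinite of rank at most $i-j$, so this derivative has the same property. By the Gram--Schmidt process, $n_m^\top Hn_r=y_m^\top y_r$, where $y_m$ has at most $\min(m,i)-j$ nonzero coordinates.

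Assign to item $m$ the numbers $\dot\mu_m$, the entries $H_{mr}$ with $r\leq\min(m,j)$, and, if $m>j$, these coordinates of $y_m$. This makes $1+\min(m,i)$ numbers for item $m$. Together they determine $(\dot\mu,H)$ polynomially over $k_0(c)$. In particular, $\nu\leq G(d_i+1)-1<2^M-1$.

Call $T$ \emph{active} if one of the components of $z$ occurring in \eqref{eq:J} is nonzero. For active $T$, the equation $J_T(z)=0$ is a nontrivial linear relation over $k_0(c,z)$ among the $P_{g,T,\alpha}$. Different sets $T$ involve different integrals. By Lemma~\ref{lem:indep}, $\nu$ is therefore at least the number of active sets. If $\dot\pi\ne0$, all $2^M-1$ sets are active, which is impossible.

Thus $\dot\pi=0$. The inactive sets are then the nonempty cliques of the graph whose vertices and edges are the inactive singletons and pairs. Let it have $v$ vertices and largest clique size $k$. Since $z\ne0$, we have $k<M$. Order the items with a largest clique first and the other vertices next. For $m\leq k$, all numbers assigned to item $m$ vanish. For $k<m\leq v$, we have $\dot\mu_m=0$, and $H_{mm}=0$ determines one more of them. This is immediate if $m\leq j$. If $m>j$, the equation $n_m^\top Hn_m=\|y_m\|^2$ can be solved for some $H_{mr}$ with $r\leq j$, because $n_m\ne e_m$. As in \eqref{eq:trdeg}, with $\rho=\rho(k,v)$,
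\[
\nu\leq G(d_i-\rho)<2^M\Bigl(1-\frac\rho{d_i+1}\Bigr)-1.
\]
By Lemma~\ref{lem:clique}, the right-hand side is at most the number of active sets. This contradiction proves \eqref{eq:KL}.

We next find the volume of $\{A\in\R^{M\times i}:\|AA^\top-\Sigma\|\leq\delta\}$ when $\rank\Sigma=j$. An invertible linear change of the rows reduces this to $\Sigma=\operatorname{diag}(I_j,0)$. The first $j$ rows must be orthonormal up to order $\delta$, which imposes $j(j+1)/2$ regular conditions. Each other row must have a component of order at most $\delta$ in their span and of order at most $\delta^{1/2}$ orthogonal to it. These conditions are also sufficient, up to constants. The volume is thus of order $\delta$ to the power
\[
\frac{j(j+1)}2+j(M-j)+\frac{(M-j)(i-j)}2=\frac{Mi+j(M-i+1)}2.
\]
By orthogonal invariance and compactness of the orthogonal group, a fixed proportion of this volume lies in any given neighborhood of $[B,0]$. The difficulties contribute $\delta^M$ per class and the weights contribute $\delta^{G-1}$. Taking $\delta=\varepsilon^{1/2}$ gives $\Pi(K\leq\varepsilon)\asymp\varepsilon^\lambda$. Hence $\int e^{-anK}d\Pi\asymp n^{-\lambda}$ for every fixed $a>0$.

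Finally, let $\hat q$ be the empirical distribution and $\xi=\sqrt n(\hat q-q)=O_p(1)$. The log likelihood ratio of $w$ to $q$ is $-nK(w)+\sqrt n\sum_x\xi_x\log\{p(x\mid w)/q_x\}$. For a constant $C$, its second term is bounded in absolute value by $C\|\xi\|\sqrt{nK(w)}\leq nK(w)/2+C^2\|\xi\|^2/2$. Integrating the resulting upper and lower bounds proves the expansion.
\end{proof}

\begin{example}[Ten items, and a single class]
Let $M=10$. For $i=1,2,3,10$, we have $d_i+1=21,30,38,66$. The largest generically identifiable numbers of classes are therefore $48,34,26,15$.

For $G=1$, condition \eqref{eq:count} holds for every $i\leq M$ as soon as $M\geq4$. The generic learning coefficient is then $\{M(i+2)+j(M-i+1)\}/4$ for all $1\leq j\leq i\leq M$, so the upper bound of \citet{Suzuki2026b} is attained. \citet{Drton2025} obtained the same expression for Gaussian factor analysis in the range $\binom{M-i+1}2\geq M$. The logistic model needs no such restriction.\qed
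\end{example}

\section{Conclusions and Future Work}
We determined when a mixture of multidimensional 2PL models with normal abilities can be recovered from its response distribution.

The first result is that the necessary counting condition is also sufficient. For all $G\geq1$ and $1\leq i\leq M$, the model is generically globally identifiable exactly when $G(d_i+1)<2^M$. In that range, an over-specified ability dimension generically creates no new representation of the true distribution.

The second result describes the singularity. Generically, the information matrix has only three sources of degeneracy: rotations, unused abilities, and a shortage of response patterns. Below the threshold the third is absent, and the Kullback--Leibler divergence is comparable to the squared distance in $(\pi_g,b_g,A_gA_g^\top)_g$. This gives the exact learning coefficients needed to select the ability dimension by singular BIC for a given number of classes.

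Several problems lie beyond these results. The exceptional set is not described explicitly, and Example~\ref{ex:tilt} shows that it can contain mixtures of distinct classes. We have no quantitative lower bound in \eqref{eq:KL}, so the sample sizes required near the threshold may be very large. Models that impose equal loadings across classes lie in a null set and need a separate analysis. Finally, we have not treated candidates with more classes than the true distribution, whose learning coefficients are needed to select $G$ and $i$ jointly.

\begin{thebibliography}{99}
\bibitem[Allman et al.(2009)]{Allman2009} Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics}, 37, 3099--3132.
\bibitem[Ax(1971)]{Ax1971} Ax, J. (1971). On Schanuel's conjectures. \emph{Annals of Mathematics}, 93, 252--268.
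\bibitem[Chen et al.(2020)]{Chen2020} Chen, Y., Moustaki, I., and Zhang, H. (2020). A note on likelihood ratio tests for models with latent variables. \emph{Psychometrika}, 85, 996--1012.
\bibitem[Cui and Xu(2026)]{CuiXu2026} Cui, C. and Xu, G. (2026). Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052.
\bibitem[Drton et al.(2025)]{Drton2025} Drton, M., Gross, E., Kosta, D., Leykin, A., McCormack, A., Sullivant, S., and Windisch, D. (2025). Singular learning theory for factor analysis. arXiv:2511.15419.
\bibitem[Drton and Plummer(2017)]{DrtonPlummer2017} Drton, M. and Plummer, M. (2017). A Bayesian information criterion for singular models. \emph{Journal of the Royal Statistical Society, Series B}, 79, 323--380.
\bibitem[Fang et al.(2021)]{Fang2021} Fang, G., Guo, J., Xu, X., Ying, Z., and Zhang, S. (2021). Identifiability of bifactor models. \emph{Statistica Sinica}, 31, 2309--2330.
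\bibitem[Gollini and Murphy(2014)]{GolliniMurphy2014} Gollini, I. and Murphy, T. B. (2014). Mixture of latent trait analyzers for model-based clustering of categorical data. \emph{Statistics and Computing}, 24, 569--588.
\bibitem[Goodman(1974)]{Goodman1974} Goodman, L. A. (1974). Exploratory latent structure analysis using both identifiable and unidentifiable models. \emph{Biometrika}, 61, 215--231.
\bibitem[Johnson(1969)]{Johnson1969} Johnson, J. (1969). Differential dimension polynomials and a fundamental theorem on differential modules. \emph{American Journal of Mathematics}, 91, 239--248.
\bibitem[Ostrowski(1920)]{Ostrowski1920} Ostrowski, A. (1920). \"Uber Dirichletsche Reihen und algebraische Differentialgleichungen. \emph{Mathematische Zeitschrift}, 8, 241--298.
\bibitem[Price(1958)]{Price1958} Price, R. (1958). A useful theorem for nonlinear devices having Gaussian inputs. \emph{IRE Transactions on Information Theory}, 4, 69--72.
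\bibitem[Rado(1942)]{Rado1942} Rado, R. (1942). A theorem on independence relations. \emph{Quarterly Journal of Mathematics}, 13, 83--89.
\bibitem[Reckase(2009)]{Reckase2009} Reckase, M. D. (2009). \emph{Multidimensional Item Response Theory}. Springer.
\bibitem[Rost(1990)]{Rost1990} Rost, J. (1990). Rasch models in latent classes: An integration of two approaches to item analysis. \emph{Applied Psychological Measurement}, 14, 271--282.
\bibitem[San Mart\'in et al.(2013)]{SanMartin2013} San Mart\'in, E., Rolin, J.-M., and Castro, L. M. (2013). Identification of the 1PL model with guessing parameter: Parametric and semi-parametric results. \emph{Psychometrika}, 78, 341--379.
\bibitem[Suzuki(2026a)]{Suzuki2026a} Suzuki, J. (2026a). Singularities of multidimensional item response models and the rank of the Fisher information matrix. arXiv preprint, October 2026.
\bibitem[Suzuki(2026b)]{Suzuki2026b} Suzuki, J. (2026b). Selecting the number of ability dimensions in item response theory using singular BIC. arXiv:2610.26144.
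\bibitem[Watanabe(2009)]{Watanabe2009} Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.
\bibitem[Wilkie(1996)]{Wilkie1996} Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{Journal of the American Mathematical Society}, 9, 1051--1094.
\end{thebibliography}

\appendix

\section*{Appendix A: Proof of Lemma~\ref{lem:indep}}
\begin{proof}
Put $\zeta_{g\ell r}=\exp(\Sigma_{g,\ell r}/2)$ for $\ell\leq r$. A nonzero polynomial in $c,\zeta$ has the form $\sum_mp_m(c)e^{Q_m(c)}$, where the $p_m$ are nonzero polynomials and the quadratic forms $Q_m$ are distinct by \eqref{eq:nonorth}. This analytic function is not identically zero, because one term dominates along a generic ray. As $k_0$ is countable, the entries of $c,\zeta$ are algebraically independent over $k_0$ for almost every $c$.

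Fix such a $c$. By analyticity in $\mu$, countability, and Fubini's theorem, it suffices to show that no nonzero polynomial $F$ over $k_0(c)$ in $\mu$ and the $P_{g,T,\alpha}$ vanishes for all $\mu$.

We have $\sigma(z)=\sum_{n=1}^N(-1)^{n-1}e^{nz}+(-1)^Ne^{Nz}\sigma(z)$. Every derivative of the remainder is bounded on $\R$ by a constant times $e^{(N+1)z}$. Taking expectations gives the asymptotic power series
\begin{equation}\label{eq:series}
P_{g,T,\alpha}\sim\sum_{n\in\{1,2,\ldots\}^T}(-1)^{|n|-|T|}\,n^\alpha\,e^{n^\top\Sigma_gn/2}\,e^{n^\top\mu_g}
\end{equation}
in the variables $e^{\mu_{g\ell}}\to0$. Here $|n|$ is the sum of the entries of $n$. We regard $n$ as a vector with $GM$ coordinates and support $\{g\}\times T$.

First suppose that $F$ is nonconstant and does not involve $\mu$ explicitly. We show that substituting \eqref{eq:series} gives a nonzero formal series. The terms of the expansion are indexed by finite multisets $\{n_1,\ldots,n_p\}$ of vectors, each supported in one class. The corresponding monomial in $e^\mu$ and $\zeta$ records
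\begin{equation}\label{eq:sums}
\sum_an_{a\ell},\qquad\sum_an_{a\ell}^2,\qquad\sum_an_{a\ell}n_{ar},
\end{equation}
where $\ell,r$ are coordinates belonging to the same class. Call the multiset \emph{sparse} if all its nonzero entries can be listed as $x_1,x_2,\ldots$ with $x_{m+1}>4(x_1+\cdots+x_m)^2$. We claim that a sparse multiset is the only multiset with its values of \eqref{eq:sums}.

Consider one coordinate. Let $x$ be the largest entry of the sparse multiset in that coordinate, and let $R$ be the sum of the others. Define $x',R'$ likewise for another multiset with the same values of \eqref{eq:sums}. The sums of squares give $x^2\leq x'(x+R)$, so $x'\geq x-R$ and $R'\leq2R$. They also give $|x^2-x'^2|\leq4R^2<x$, which forces $x'=x$. By induction, the nonzero entries in each coordinate agree.

Next, order the products $x_mx_{m'}$, $m<m'$, by $m'$ and then by $m$. Each exceeds the sum of all its predecessors. The last sum in \eqref{eq:sums} therefore determines which pairs of entries belong to a common vector. This proves the claim.

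Choose a monomial of $F$ of degree $p\geq1$, and let $n_1,\ldots,n_p$ have the supports of its factors. The multiset $\{n_1,\ldots,n_p\}$, if sparse, contributes a coefficient $\pm\Phi(n_1,\ldots,n_p)$, where $\Phi$ is a polynomial over $k_0(c)$. It is obtained from the monomials of $F$ with these supports by replacing each factor $P_{g,T,\alpha}$ by $n_a^\alpha$ and summing over the bijective assignments that respect the supports. Distinct monomials of $F$ yield disjoint sets of monomials in the entries, so $\Phi\ne0$.

In a sparse multiset, each entry may be any sufficiently large integer once the preceding entries are chosen. Hence $\Phi$ is nonzero at some sparse multiset. By the claim and the independence of $\zeta$ over $k_0(c)$, the coefficient of $e^{(n_1+\cdots+n_p)^\top\mu}$ in the formal series is nonzero.

In general, write $F=\sum_\gamma\mu^\gamma F_\gamma$, with $F_\gamma$ free of $\mu$. Let $m$ be the lowest total degree occurring in the formal series of the $F_\gamma$, and let $H_\gamma$ be their homogeneous parts of degree $m$. As $x\to\infty$, the value of $e^{mx}F$ at $\mu-x\mathbf1$ is
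\[
\sum_\gamma(\mu-x\mathbf1)^\gamma H_\gamma(e^\mu)+o(1).
\]
If $F$ vanished identically, the displayed polynomial in $x$ would be zero. Setting $x=0$ would give $\sum_\gamma\mu^\gamma H_\gamma(e^\mu)=0$ for all $\mu$. This contradicts the linear independence of the functions $\mu^\gamma e^{n^\top\mu}$.
\end{proof}

\section*{Appendix B: Proof of Lemma~\ref{lem:clique}}
\begin{proof}
The cases $v\leq1$ are immediate, so let $v\geq2$ and write $d=d_i$. Let $n$ be the number of cliques, including the empty one. Every graph satisfies $n\leq(4/3)^k(3/2)^v$, by induction on $v$. Equality holds for a complete graph. Otherwise, choose a vertex that is not adjacent to all the others. The cliques avoiding it and those containing it number at most
\[
(4/3)^k(3/2)^{v-1}+(4/3)^{k-1}(3/2)^{v-2}=(4/3)^k(3/2)^v.
\]
Since $n\leq2^M$, it follows that
\begin{equation}\label{eq:cliques}
2^{-M}(n-1)\leq(1-2^{-M})(3/4)^{M-k}(2/3)^{M-v}.
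\end{equation}

We now bound $\rho(k,v)$ from below. First,
\[
\rho(M-1,M)=d+1-i\geq\tfrac34(1-2^{-M})(d+1).
\]
Indeed, $d+1=(i+1)(2M-i+2)/2\geq4i$ if $i<M$ or $M\geq5$. The only other case with $d+1<2^M$ is $i=M=4$, where the inequality reads $11\geq675/64$.

Next, lowering the first argument of $\rho(k',M)$ by one subtracts $a-1$, where $a=\min(k',i)$. Since $\rho(k',M)\geq2a+a(a-1)/2\geq4(a-1)$, at least $3/4$ of the value remains. Finally, lowering the second argument by one from $v'\geq3$ subtracts $2$ from a value of at least $6$, so at least $2/3$ remains. Therefore $\rho(k,v)/(d+1)$ is at least the right-hand side of \eqref{eq:cliques}.
\end{proof}

\section*{Appendix C: Proof of Lemma~\ref{lem:share}}
\begin{proof}
We use the standard theory of Hilbert polynomials for differential modules \citep{Johnson1969}. The ring $\D$ is Noetherian. For a module with a finite set of generators, the $\F$-dimension of the span of their derivatives of order at most $m$ is a polynomial in $m$ for large $m$. Put $n=|S|$. When this polynomial has degree at most $n$, let $e$ be $n!$ times the coefficient of $m^n$. Then $e$ is a nonnegative integer, does not depend on the generators, and is additive in short exact sequences.

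Each derivation raises degrees in \eqref{eq:module} by at most two. Hence $e$ is defined for all finitely generated submodules and subquotients considered below. Every nonzero submodule of $V_{g,S}$ has $e\geq1$, because the iterated $\partial_{gr}$-derivatives, $r\in S$, of a nonzero element are linearly independent.

For each summand $W$, choose a nonzero finitely generated submodule $U$ with the least value of $e$. By additivity, every quotient of $U$ by a nonzero submodule has $e=0$. Multiplication by $s^\alpha$ commutes with $\D$, so $s^\alpha U$ is a submodule isomorphic to $U$. The sum $\sum_\alpha s^\alpha U$ is both a submodule and an ideal of the polynomial ring. By \eqref{eq:module}, it is closed under $f\mapsto f^\delta$.

Take a nonzero element $f_0$ of this ideal with the fewest monomials, scaled so that one coefficient is one. Each $f_0^\delta$ has fewer monomials and is therefore zero. Multiplication by $f_0$ is thus an injective homomorphism from $W$ into $\sum_\alpha s^\alpha U$.

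Doing this in every summand, we may assume that $N\subseteq U_1+\cdots+U_p$. Here each $U_m$ is a submodule of some $W_{h,T}$, and all its quotients by nonzero submodules have $e=0$. Let $N'$ be the kernel of $N\to V_{g,S}$, and put
\[
V':=N/N',\qquad R_m:=(U_1+\cdots+U_m+N')/N',\qquad R_0:=0.
\]
Then $V'\subseteq R_p$ is isomorphic to a nonzero submodule of $V_{g,S}$. Let $m$ be the least index with $V'\cap R_m\ne0$. This intersection has $e\geq1$ and embeds in $R_m/R_{m-1}$, which is a quotient of $U_m$. That quotient must therefore be $U_m$ itself. Hence $V'\cap R_m$ embeds in one of the $W_{h,T}$.
\end{proof}

\end{document}
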